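# Optimal decorrelated score subsampling for least squares with proportionally many nuisance parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** We study subsampling for a low-dimensional least squares coefficient when the number of nuisance parameters is a fraction $\kappa$, bounded away from one, of the subsample size. We assume moment bounds and concentration of quadratic forms in the nuisance covariates, but neither sparsity nor a correct model. In this regime the usual A-optimal inverse probability weighted estimator can be inconsistent. For probabilities above a leverage floor, a calibrated correction of the weights gives an asymptotically normal estimator with an explicit and estimable covariance. It has no asymptotic bias when exact leverages are used. If the nuisance covariates are Gaussian and enter the residuals and probabilities through finitely many directions, this covariance is the efficiency bound for all asymptotically unbiased estimators based on the subsample. The bound is infinite once $\kappa\,\mathrm E(1/\pi)\ge1$, where $\pi$ is the relative sampling probability. We determine the A- and L-optimal probabilities subject to the floor; they interpolate between the classical optimal probabilities and leverage score sampling. For Gaussian data and a scalar target we also give an explicit two-step algorithm whose pilot need not estimate the nuisance consistently.

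**Keywords** A-optimality, decorrelated score, efficiency bound, leverage scores, proportional asymptotics

**MSC(2020)** 62R07, 62J05, 62K05

## 1 Introduction

Subsampling is a standard way to fit a regression when the data are too numerous, or too costly to measure, to be used in full. Let $y$ be a response, $z\in\mathbb R^d$ the covariates of interest and $u\in\mathbb R^q$ the nuisance covariates. Consider the working model

$$y=\theta^\top z+\gamma^\top u+e, \tag{1.1}$$

with coefficients defined by least squares. One draws $r$ units with unequal probabilities and weights them by the inverse probabilities. Ma et al. [10] analysed probabilities based on leverage scores. Wang et al. [17] and Ai et al. [1] derived A- and L-optimal probabilities, and Wang and Xi [18] developed a second-order theory in fixed dimension.

Gao et al. [8] observed that a design for $\theta$ should differ from a design for $(\theta,\gamma)$. Using the decorrelated score of Ning and Liu [11], they obtained optimal probabilities for generalized linear models. For (1.1) these are proportional to $|e|\,\|J^{-1}v\|$, where $v$ is the residual of $z$ on $u$ and $J=\mathrm E(vv^\top)$. They derived this formula both for fixed $q$ and for large $q$ under sparsity.

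The formula does not contain $q$, and it reserves no part of the subsample for learning the nuisance. A unit with $v=0$ is never selected, however informative it is about $\gamma$. This raises a question. *If the nuisance is dense and $\kappa=q/r$ is not small, which probabilities are optimal for $\theta$, and what variance can be reached?*

The closest work concerns inversion bias. Niu et al. [13] showed that inverting a subsampled Gram matrix distorts the sampling weights, and introduced the leverage correction on which we build. Niu et al. [12] applied it to least squares for essentially arbitrary fixed data. They need $r\gtrsim q\log q$, and their bias bound, of order $(q/r)^{3/2}$ up to logarithms, is below $r^{-1/2}$ only for $q\ll r^{2/3}$. In the proportional regime, Kolossov et al. [9] studied the prediction error of label-free selection, and Celentano and Wainwright [4] studied consistent estimation with missing outcomes. For unweighted least squares, Cattaneo et al. [3] found an additional variance term under a correctly specified partially linear model. Chang et al. [5] treated misspecified models under moment conditions for $q=o(r^{2/3})$. To our knowledge, the question above has not been answered. We make three contributions.

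(1) Under moment and concentration conditions, we identify the limit of every weighted decorrelated score estimator whose weights and probabilities are bounded above and below. With corrected weights and probabilities above a floor, we prove a central limit theorem for all $\kappa$ bounded away from one. The probabilities may depend on the response. For $d=1$, constant leverage and relative probability $\pi$ with $\mathrm E\pi=1$, the limiting variance is

$$\frac1{(\mathrm Ev^2)^2}\left\{\mathrm E\frac{v^2e^2}{\pi}+\kappa\,\frac{\mathrm E(v^2/\pi)\,\mathrm E(e^2/\pi)+[\mathrm E(ve/\pi)]^2}{1-\kappa\,\mathrm E(1/\pi)}\right\}. \tag{1.2}$$

(2) In a model with Gaussian nuisance covariates (Assumption 3.9), no asymptotically unbiased function of the subsample has a smaller limiting variance than (1.2). If the denominator is not positive, none has a finite limiting variance. For Gaussian data this happens under the classical A-optimal probabilities at every $\kappa\in(0,1)$.

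(3) We minimize (1.2), and its general form, subject to the floor. For Gaussian data and $d=1$, the classical rule $|v||e|$ is replaced by $\sqrt{(v^2+a)(e^2+b)}$, where $a$ and $b$ are the prediction errors of the two nuisance fits under that same design.

Section 2 defines the estimators. Section 3 gives their limits and the efficiency bound. Section 4 treats optimal designs, Section 5 works out two examples, and Section 6 concludes. Proofs are in Appendix A.

## 2 Methodology

Let $P$ be the law of a unit $O=(y,z,u)$, which may also carry auxiliary variables, and write $Pg=\int g\,dP$. The dimension $d$ is fixed, while $P$ and $q$ may depend on $r$. Let $(\theta_P,\gamma_P)$ be the least squares coefficients under $P$, and put

$$\Sigma=P[uu^\top],\quad v=z-P[zu^\top]\Sigma^{-1}u,\quad e=y-\theta_P^\top z-\gamma_P^\top u,\quad J=P[vv^\top].$$

For a positive function $f$, let $\theta_{fP}$ be the coefficient under the measure $f\,dP$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

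### 2.1 Review of decorrelated score subsampling

A *design* is a positive function $\pi$ of the unit with $P\pi=1$. The subsample $O_1,\dots,O_r$ is i.i.d. from $Q=\pi P$. If $P$ is the empirical law of the full data, this is sampling with replacement. If $P$ is the population law, it is Poisson subsampling of i.i.d. data, given the subsample size. Corollary 3.8 connects the two views.

Given weights $\omega_i>0$, let $\hat\gamma$ be the nuisance block of the weighted least squares fit of (1.1), and let $\hat W$ be the weighted coefficient of $z$ on $u$. The decorrelated score equation is

$$\sum_{i=1}^r\omega_i(y_i-\theta^\top z_i-\hat\gamma^\top u_i)(z_i-\hat Wu_i)=0. \tag{2.1}$$

Its root $\hat\theta_\omega$ is the $\theta$-block of the weighted fit. The unpenalized estimator of [8] has $\omega_i=1/\pi_i$. For fixed $q$, its asymptotic covariance is $r^{-1}J^{-1}P[e^2vv^\top/\pi]J^{-1}$.

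### 2.2 Corrected subsampling decorrelated score function

The nuisance leverage of a unit is $\ell^*=u^\top\Sigma^{-1}u/q$. We allow a known *working leverage* $\ell>0$ with $P\ell=1$. The main choices are $\ell=\ell^*$ and, when leverages concentrate, $\ell=1$. We propose

$$\omega_i=\frac1{\pi_i-\hat c\,\ell_i},\qquad \hat c=\frac{q}{\sum_{j=1}^r\ell_j/\pi_j}. \tag{2.2}$$

With $\kappa$ in place of $\hat c$, this is the correction of [13] applied to the nuisance covariates. The calibration is analogous to Hájek's normalization. It makes the estimator invariant to the scale of $\pi$ and removes a fluctuation of order $r^{-1/2}$.

**Algorithm 1** Corrected decorrelated score subsampling

**Step 1** (Sampling). Draw $r$ units according to $\pi$ and record their values $\pi_i$ and $\ell_i$.

**Step 2** (Estimation). Solve (2.1) with the weights (2.2), and denote the root by $\tilde\theta$.

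Under Assumptions 3.1–3.3 below, the weights are positive and the root is unique with probability tending to one.

## 3 Asymptotic properties

Write $X\prec a$, or $X=O_\prec(a)$, if $(\mathrm E\|X\|^k)^{1/k}\le c_{k,\varepsilon}r^\varepsilon a$ for all $k\ge1$ and $\varepsilon>0$. In Sections 3 and 4 these moments are taken under the probability measure $\ell P$. Fix a constant $\delta>0$.

**Assumption 3.1.** *The vector $\bar u=(\ell\Sigma)^{-1/2}u$ satisfies $\bar u^\top M\bar u-\operatorname{tr}M\prec\|M\|_F$, uniformly over nonrandom matrices $M$.*

**Assumption 3.2.** *It holds that $(\|v\|^2+e^2)/\ell\prec1$ and $J\succeq\delta I$.*

**Assumption 3.3.** *It holds that $\pi/\ell\prec1$ and $\pi\ge(\kappa+\delta)\ell$.*

Assumption 3.1 holds with $\ell=1$ for invertible linear images of independent standardized coordinates with bounded moments of every order. It also holds for centered log-concave vectors, whose Poincaré constant in isotropic position is $q^{o(1)}$ [6]. An intercept may be added in both cases. With $\ell=\ell^*$ it holds for centered elliptical laws. No form of $\mathrm E(y\mid z,u)$ is imposed. Assumption 3.3 implies $\kappa\le1-\delta$.

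We first determine what a general weighting estimates.

**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold with $\kappa\le1-\delta$. Let $\omega_i=\omega(O_i)$, where $\pi/\ell$ and $\ell\omega$ take values in $[\delta,1/\delta]$. Define $t>0$ and $f$ by*

$$P\left[\frac{t\pi\ell\omega}{1+t\ell\omega}\right]=\kappa,\qquad f=\frac{t\pi\omega}{\kappa(1+t\ell\omega)}.$$

*Then $\hat\theta_\omega=\theta_{fP}+O_{\mathrm P}(r^{-1/2+\varepsilon})$ for every $\varepsilon>0$.*

**Remark 3.5.** The tilt $f$ corresponds to the distortion of the inverse Gram matrix in [13]. It equals one exactly when $\omega\propto1/(\pi-\kappa\ell)$. Any tilt is visible for some response. Indeed, take $z=\pm\sqrt\ell$ with an independent fair sign and $y=z\operatorname{sign}(f-1)$. Then $\theta_{fP}-\theta_P=P[\ell|f-1|]$. In this sense the form of the correction, and the floor $\pi>\kappa\ell$, are forced on positive weights.

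To state the main limit theorem, let

$$A=P\frac{\ell vv^\top}{\pi},\quad B=P\frac{\ell e^2}{\pi},\quad C=P\frac{\ell ve}{\pi},\quad D=1-\kappa P\frac{\ell^2}{\pi},$$

$$V_c(\pi)=P\frac{e^2vv^\top}{\pi}+\frac\kappa D(BA+CC^\top),\qquad V(\pi)=J^{-1}V_c(\pi)J^{-1}. \tag{3.1}$$

We regard the variance as infinite if $D\le0$ or an integral diverges. Put

$$\mu=-\kappa J^{-1}P\left[(\ell^*-\ell)\,\frac{ve+\kappa\ell C/D}{\pi}\right].$$

For inference, form the weighted residuals $\check v_i=\omega_i(z_i-\hat Wu_i)$ and $\check e_i=\omega_i(y_i-\tilde\theta^\top z_i-\hat\gamma^\top u_i)$. Let $\hat J,\hat A,\hat B,\hat C,\hat D$ be the subsample averages of

$$\check v_iz_i^\top,\quad \ell_i\check v_i\check v_i^\top,\quad \ell_i\check e_i^2,\quad \ell_i\check v_i\check e_i,\quad 1-\kappa\ell_i^2/\pi_i^2,$$

respectively. Set $\hat V=\hat J^{-1}\hat V_c\hat J^{-1}$, where

$$\hat V_c=\frac1r\sum_{i=1}^r\pi_i^2\check e_i^2\check v_i\check v_i^\top-\kappa\{\hat B\hat A+(2+\hat D)\hat C\hat C^\top\}.$$

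**Theorem 3.6.** *Let Assumptions 3.1–3.3 hold and $P[e^2vv^\top/\ell]\succeq\delta I$. As $r\to\infty$,*

$$\sqrt r\,V^{-1/2}(\tilde\theta-\theta_P-\mu)\to N(0,I)$$

*in distribution, and $V^{-1/2}\hat VV^{-1/2}\to I$ in probability.*

**Remark 3.7.** We have $\mu=0$ when $\ell=\ell^*$. In general $\mu\prec\sqrt q/r$, and $\mu=O(1/r)$ in the Gaussian settings below. The design may depend on an independent pilot, on which one then conditions.

**Corollary 3.8.** *Suppose in addition that $\ell\prec1$ and that the full data $\mathcal F_n$ consist of $n\ge r^{2+\delta}$ i.i.d. units from $P$. Sample with replacement, with probabilities proportional to $\pi$. Then the normal limit in Theorem 3.6 holds conditionally on $\mathcal F_n$, in probability, with $\theta_P$ replaced by the full data estimator $\theta_F$.*

We next ask whether a different estimator could improve on (3.1).

**Assumption 3.9.** *We have $\ell=1$, and $q/r$ tends to a limit in $(0,1)$, again written $\kappa$. After an invertible linear transformation, $\Sigma=I$ and $u=(u',u'')$. The law of $(v,e,\pi,u')$ does not depend on $r$, and $u''$ is standard normal and independent of it. Moreover, $J$ is nonsingular and $Pe^2>0$.*

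Fix $x\ne0$, and let $\hat\vartheta$ be any function of the subsample. Consider neighbouring populations $fP$, where $|f-1|\le\eta$ and $f$ depends only on $(v,e,\pi,u')$ and $k$ linear forms in $u''$. Under such a population the subsample is drawn from the law proportional to $\pi fP$. Put $Y_f=\sqrt r(\hat\vartheta-x^\top\theta_{fP})$, and let $[\cdot]_N$ denote clipping to $[-N,N]$. We call $\hat\vartheta$ *asymptotically unbiased* if for every $k$ there is an $\eta>0$ such that

$$\lim_{N\to\infty}\limsup_{r\to\infty}\sup_f\big\{\mathrm P_f(|Y_f|>N)+|\mathrm E_f[Y_f]_N|\big\}=0. \tag{3.2}$$

**Theorem 3.10.** *Let Assumption 3.9 hold. If $\hat\vartheta$ is asymptotically unbiased and $\sqrt r(\hat\vartheta-x^\top\theta_P)\to Y$ in distribution under the population $P$, then*

$$\mathrm EY^2\ge x^\top V(\pi)x.$$

*In particular, $\mathrm EY^2=\infty$ if $\kappa P[1/\pi]\ge1$. If the hypotheses of Theorem 3.6 also hold, then $x^\top\tilde\theta$ is asymptotically unbiased and attains the bound.*

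**Remark 3.11.** For Gaussian data the design $\pi\propto|e|\,\|J^{-1}v\|$ has $P[1/\pi]=\infty$, so its bound is infinite however small $\kappa>0$ is. The theorem concerns estimators that use no full data summaries, including the normalizing constant of the probabilities. Expanding $1/D$ in a geometric series exhibits (3.1) as a sum of contributions of all orders, in the spirit of the higher-order influence functions of Robins et al. [15].

## 4 Optimal subsampling strategies

### 4.1 Optimal subsampling probabilities

We minimize $F(\pi)=\operatorname{tr}\{LV_c(\pi)L^\top\}$, with $L=J^{-1}$ for A-optimality and $L=I$ for L-optimality. Let the $\sigma$-field $\mathcal G$ describe what is known about a unit before selection, and suppose that $\ell$ is $\mathcal G$-measurable.

**Theorem 4.1** (A- and L-optimality). *Let Assumption 3.2 hold, $P[e^2vv^\top/\ell]\succeq\delta I$ and $\kappa+\delta\le\kappa'<1$. Among $\mathcal G$-measurable designs with $\pi\ge\kappa'\ell$, the criterion $F$ has a unique minimizer. It is the unique design satisfying*

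$$\pi=\max\Big\{\kappa'\ell,\ \lambda\sqrt{P[\Psi\mid\mathcal G]}\Big\},\qquad \Psi=\|eLv+\ell\rho\|^2+\ell\big(b\|Lv\|^2+ae^2\big)+ab\ell^2, \tag{4.1}$$

*where $\lambda$ is the normalizing constant and, evaluated at the same design,*

$$a=\kappa\operatorname{tr}(LAL^\top)/D,\qquad b=\kappa B/D,\qquad\rho=\kappa LC/D. \tag{4.2}$$

*This design satisfies Assumption 3.3. If the second term attains the maximum in (4.1) almost surely, it minimizes $F$ among all $\mathcal G$-measurable designs.*

When $\rho=0$, we have $\Psi=(\|Lv\|^2+a\ell)(e^2+b\ell)$. By Lemma A.3, $a$ and $b$ are the limiting mean squared prediction errors in the regressions of $Lv$ and $e$ on $u$.

**Remark 4.2.** Fix the law of $(v,e,\ell)$, and let $\mathcal G$ contain all information about the unit. The floor gives $P|\pi-\ell|\le2(1-\kappa)$, so the optimum tends to leverage score sampling as $\kappa\to1$.

At the other end, let $\pi^0\propto\|eLv\|$ be the design of [8] and $F_0=(P\|eLv\|)^2$. The design $(1-s)\pi^0+s\ell$ with $s=\kappa'^{1/3}$ has criterion at most $F_0+O(s)$. By the Cauchy–Schwarz inequality, every design satisfies

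$$F(\pi)\ge F_0\{1+(P|\pi-\pi^0|)^2\}.$$

Hence the optimum tends to $\pi^0$ in $L^1(P)$ as $\kappa<\kappa'\to0$.

### 4.2 Two-step practical algorithm

A pilot of size $r_1\asymp q$ does not recover $v$ and $e$. The optimal way to use its residuals can nevertheless be found explicitly for Gaussian data. Let $d=1$, $q/r\to\kappa\in(0,1)$ and $q/r_1\to\kappa_1\in[0,1)$. For $g\sim N(0,1)$, put $m_\pm=\mathrm E(g^2+\alpha)^{\pm1/2}$, and let $\alpha>0$ solve

$$\alpha=\frac{\kappa_1}{1-\kappa_1}+\kappa\,m_+^3m_-. \tag{4.3}$$

**Algorithm 2** Two-step corrected subsampling

**Step 1.** On a uniform pilot, regress $z$ on $u$ and $y$ on $(z,u)$. Let $\hat\sigma_v^2$ and $\hat\sigma_e^2$ be the usual unbiased residual variances. For each candidate unit, multiply its two prediction residuals by $\sqrt{1-\kappa_1}/\hat\sigma_v$ and $\sqrt{1-\kappa_1}/\hat\sigma_e$, obtaining $\tilde v$ and $\tilde e$.

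**Step 2.** Run Algorithm 1 with $\ell=1$ and $\pi\propto\sqrt{(\tilde v^2+\alpha)(\tilde e^2+\alpha)}$. Denote the result by $\breve\theta$.

**Theorem 4.3.** *In this setting, let $P$ be centered Gaussian with fixed positive $\sigma_v^2=Pv^2$ and $\sigma_e^2=Pe^2$. Then (4.3) has a positive root, and*

$$\sqrt r(\breve\theta-\theta_P)\to N\Big(0,\ \frac{\sigma_e^2}{\sigma_v^2}(1-\kappa_1)^2m_+^4(1-\kappa m_+^2m_-^2)\Big)$$

*in distribution. Under the limiting law of $(v,e,\tilde v,\tilde e)$, this variance is the minimum of $V(\pi)$ over all designs that are functions of $(\tilde v,\tilde e)$.*

## 5 Numerical examples

The values in this section are evaluations of the formulas above, not simulation results.

### 5.1 Inconsistency of inverse probability weighting

Let $u$ have independent random signs as coordinates. Let $z$ and $e$ be independent of each other and of $u$, each equal to $2$ with probability $1/3$ and to $-1$ otherwise. Then (1.1) is a correct homoscedastic model, and the A-optimal design $\pi\propto|ze|$ gives probability $1/4$ to each value of $(z,e)$. Theorem 3.4 with $\omega=1/\pi$ and $s=tP|ze|$ yields

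$$\kappa=\frac{s}{4(s+4)}+\frac{s}{2(s+2)}+\frac{s}{4(s+1)},\qquad \theta_{fP}-\theta_P=\frac{s(s-2)}{10s^2+43s+36}.$$

The estimator is therefore inconsistent for every limit $\kappa\in(0,1)$ other than $1/2$. For small $\kappa$ the bias is asymptotic to $-8\kappa/81$, so root-$r$ consistency also fails when $r^{1/2+\delta}\le q=o(r)$. This does not contradict [8], whose unpenalized theory takes $q$ fixed.

### 5.2 Gaussian data

For $\alpha=1$ we have $m_+\approx1.3545$ and $m_-\approx0.7896$. Table 1 lists four pairs $(\kappa_1,\kappa)$ with this root. The comparison is at equal $r$ and does not charge for the pilot. The fixed-dimensional A-optimal formula would give $0.41$ in every row.

**Table 1** Limiting variances for $\sigma_v=\sigma_e=1$

| $\kappa_1$ | $\kappa$ | Algorithm 2 | Uniform |
|---|---|---|---|
| 0 | 0.510 | 1.40 | 2.04 |
| 0.20 | 0.382 | 1.21 | 1.62 |
| 1/3 | 0.255 | 1.06 | 1.34 |
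| 0.45 | 0.093 | 0.91 | 1.10 |

## 6 Conclusions

With proportionally many dense nuisance parameters, both the weights and the probabilities of decorrelated score subsampling have to change. Under our assumptions the cost of the nuisance is the second term of (3.1), and the best design above the floor is (4.1).

Several questions remain. First, our results concern least squares, and nonlinear links are not covered. Second, the efficiency bound is proved only under Assumption 3.9, and we do not know whether it is attained when $D>0$ but the floor fails. Third, outside the Gaussian model, implementing (4.1) requires estimating conditional moments from noisy pilot residuals.

## References

1. Ai M Y, Yu J, Zhang H M, et al. Optimal subsampling algorithms for big data regressions. Statist Sinica, 2021, 31: 749–772
2. Barankin E W. Locally best unbiased estimates. Ann Math Statist, 1949, 20: 477–501
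3. Cattaneo M D, Jansson M, Newey W K. Alternative asymptotics and the partially linear model with many regressors. Econometric Theory, 2018, 34: 277–301
4. Celentano M, Wainwright M J. Challenges of the inconsistency regime: Novel debiasing methods for missing data models. arXiv:2309.01362, 2023
5. Chang W, Kuchibhotla A K, Rinaldo A. Inference for projection parameters in linear regression: Beyond $d=o(n^{1/2})$. arXiv:2307.00795, 2023
6. Chen Y. An almost constant lower bound of the isoperimetric coefficient in the KLS conjecture. Geom Funct Anal, 2021, 31: 34–61
7. El Karoui N, Bean D, Bickel P J, et al. On robust regression with high-dimensional predictors. Proc Natl Acad Sci USA, 2013, 110: 14557–14562
8. Gao J Z, Wang L, Lian H. Optimal decorrelated score subsampling for generalized linear models with massive data. Sci China Math, 2024, 67: 405–430
9. Kolossov G, Montanari A, Tandon P. Towards a statistical theory of data selection under weak supervision. arXiv:2309.14563, 2023
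10. Ma P, Mahoney M W, Yu B. A statistical perspective on algorithmic leveraging. J Mach Learn Res, 2015, 16: 861–911
11. Ning Y, Liu H. A general theory of hypothesis tests and confidence regions for sparse high dimensional models. Ann Statist, 2017, 45: 158–195
12. Niu C, Garg S, Dereziński M, et al. Debiasing random oblique projections for subsampled OLS and fast CUR in high dimensions. arXiv:2605.24955, 2026
13. Niu C, Liao Z, Ling Z, et al. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583, 2025
14. Onatski A, Moreira M J, Hallin M. Asymptotic power of sphericity tests for high-dimensional data. Ann Statist, 2013, 41: 1204–1231
15. Robins J, Li L, Tchetgen E, et al. Higher order influence functions and minimax estimation of nonlinear functionals. In: Probability and Statistics: Essays in Honor of David A. Freedman. Beachwood: IMS, 2008, 335–421
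16. Tropp J A. User-friendly tail bounds for sums of random matrices. Found Comput Math, 2012, 12: 389–434
17. Wang H Y, Zhu R, Ma P. Optimal subsampling for large sample logistic regression. J Amer Statist Assoc, 2018, 113: 829–844
18. Wang L, Xi N M. Optimal subsampling beyond first order: Pooling with a self-sizing pilot. arXiv:2612.11341, 2026

## Appendix A

Replace $(y,z,u,\pi,\omega,P)$ by $(y/\sqrt\ell,\,z/\sqrt\ell,\,\bar u,\,\pi/\ell,\,\ell\omega,\,\ell P)$. This preserves the law of the selected units, the estimators, $\theta_P$, $J$, $V$, $\mu$ and conditional expectations given $\mathcal G$. We may therefore take $\ell=1$ and $\Sigma=I$. Put

$$w=(v^\top,e)^\top,\quad K=P[ww^\top/\pi],\quad m=P[1/\pi],\quad T=\kappa K/D.$$

Then $P[uw^\top]=0$, $P[ve]=0$ and $K+mT=K/D$.

Lemmas A.1–A.5 are stated under Assumptions 3.1–3.3, so that $D\ge\delta$. Symbols without a subscript refer to a fresh unit from $P$, and $P$ integrates over that unit only. Likewise $\mathrm E_i$ integrates over $O_i$ only, so $\mathrm E_i[g(O_i)/\pi_i]=Pg$. "With high probability" means with probability $1-O(r^{-k})$ for every $k$. We use three facts.

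(a) Bounds of type $\prec$ can be multiplied, survive conditional expectations, and transfer between $P$ and $Q$. If $x\prec a$ is independent of $u$, then $x^\top u\prec a$, by Assumption 3.1 with $M=xx^\top$. By the Cauchy–Schwarz inequality, $X\prec a$ implies $P[Xu]\prec a$ and $P[Xuu^\top]\prec a$.

(b) Let $X$ be a vector-valued function of the subsample. If $X-X_i\prec a$ uniformly in $i$, where $X_i$ does not involve $O_i$, then $X-\mathrm EX\prec\sqrt r\,a$. This is Burkholder's inequality for the Doob martingale.

(c) Let $X$ be a sum of independent positive semidefinite matrices of dimension at most $q$ and norm at most $R$, with $c_1I\preceq\mathrm EX\preceq I$. The matrix Chernoff bound [16, Theorem 1.1] gives

$$\mathrm P(\lambda_{\min}(X)\le c_1/2)\le q\exp\{-c_1/(8R)\},\qquad \mathrm P(\|X\|\ge t)\le q(3/t)^{t/R}\quad(t\ge3).$$

In the lemmas, $\omega_i=1/(\pi_i-\kappa)$ and $\hat\Sigma=r^{-1}\sum_i\omega_iu_iu_i^\top$.

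**Lemma A.1.** *For every $\varepsilon>0$, with high probability $\lambda_{\min}(\hat\Sigma)\ge r^{-4\varepsilon}$. The same holds after omitting two given units.*

*Proof.* We may assume $\varepsilon<1/4$. Take disjoint sets $I_1,I_2$ of retained units, of sizes $\lceil(1-\delta/2)r\rceil$ and $\lfloor\delta r/4\rfloor$. Put $M_1=r^{-1}\sum_{I_1}u_iu_i^\top$ and $R=(M_1+r^{-\varepsilon}I)^{-1}$. Let $R_i$ omit unit $i$, and let $g_i=u_i^\top R_iu_i/r$. The Sherman–Morrison formula gives

$$\sum_{I_1}\frac{g_i}{1+g_i}=\operatorname{tr}(M_1R)\le q\le(1-\delta)r,$$

so some $g_i\le2/\delta$. Since $\|R_i\|_F/r\le r^{\varepsilon-1/2}$ and $R_i\succeq R$, with high probability every $g_i\ge\operatorname{tr}R/r-1$. Thus $\operatorname{tr}R=O(r)$. The span $\mathcal E$ of the eigenvectors of $M_1$ with eigenvalue below $r^{-\varepsilon}$ therefore has dimension $O(r^{1-\varepsilon})$.

Condition on the units in $I_1$. Let $M_2$ be $r^{-1}\sum_{I_2}u_iu_i^\top/\pi_i$, keeping only terms with $\|u_i\|^2\le r^{1+\varepsilon/2}$ whose projection on $\mathcal E$ has squared norm at most $r^{1-\varepsilon/2}$. By Assumption 3.1, $\mathrm EM_2=(\delta/4)I+o(1)$ in operator norm. Apply (c) on $\mathcal E$ and on $\mathbb R^q$. With high probability, $x^\top M_2x\ge(\delta/10)\|x\|^2$ on $\mathcal E$ and $\|M_2\|\le r^\varepsilon$.

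Let $x$ be a unit vector. If its distance from $\mathcal E$ is at most $r^{-\varepsilon}$, the triangle inequality gives $\|M_2^{1/2}x\|^2\ge\delta/20$ for large $r$. Otherwise $x^\top M_1x\ge r^{-3\varepsilon}$. Finally, $\omega_i\ge1/\pi_i\ge r^{-\varepsilon}$ for all $i$ with high probability, so $\hat\Sigma\succeq r^{-\varepsilon}M_1+M_2$. □

We now use leave-one-out identities, as in [7], with a negligible ridge that ensures finite moments. Define

$$G=(\hat\Sigma+r^{-3}I)^{-1},\quad\Gamma=\frac Gr\sum_i\omega_iu_iw_i^\top,\quad S=\frac1r\sum_i\omega_iw_iw_i^\top-\Gamma^\top G^{-1}\Gamma.$$

A subscript $i$ on $G$, $\Gamma$ or $S$ means that unit $i$ is omitted from the sums. Lemma A.1 and $\|G\|\le r^3$ give $G\prec1$. Since $S\succeq0$, also $\Gamma\prec1$. Both bounds hold with one or two units omitted. Put

$$\hat w_i=(\hat v_i^\top,\hat e_i)^\top=w_i-\Gamma_i^\top u_i,\quad\Delta_i=\frac{u_i^\top G_iu_i}r-\kappa,\quad s_i=\frac1{\pi_i+\Delta_i}\in(0,1/\delta].$$

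The Sherman–Morrison formula yields $\omega_i(w_i-\Gamma^\top u_i)=s_i\hat w_i$ and

$$G-G_i=-\frac{s_i}rG_iu_iu_i^\top G_i,\quad\Gamma-\Gamma_i=\frac{s_i}rG_iu_i\hat w_i^\top,\quad S-S_i=\frac{s_i}r\hat w_i\hat w_i^\top. \tag{A.1}$$

The definitions of $G$, $\Gamma$ and $S$ then become

$$\frac1r\sum_is_iG_iu_iu_i^\top=I-\frac G{r^3},\quad\frac1r\sum_is_iu_i\hat w_i^\top=\frac\Gamma{r^3},\quad S=\frac1r\sum_is_iw_i\hat w_i^\top. \tag{A.2}$$

For the fresh unit, write $\eta=\Gamma_1^\top u$, $\hat w=w-\eta$, $\Delta=u^\top G_1u/r-\kappa$ and $\chi=\|u\|^2/r-\kappa$. Note that $P\chi=0$ and $\chi\prec\sqrt q/r$. Let $\tau_1=\operatorname{tr}G_1/r-\kappa$.

**Lemma A.2.** *Each of $\Delta_i$, $\tau_1$, $s_i-1/\pi_i$ and $\|\mathrm EG_1-I\|$ is $O_\prec(r^{-1/2})$.*

*Proof.* Let $\tau=\operatorname{tr}G/r-\kappa$. By (A.1) and Assumption 3.1, $\tau_1-\tau\prec r^{-1}$ and $\Delta_i-\tau\prec r^{-1/2}$. The trace of the first identity in (A.2) gives

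$$\frac1r\sum_is_i(\kappa+\Delta_i)=\kappa+O_\prec(r^{-3}). \tag{A.3}$$

The map $t\mapsto(\kappa+t)/(\pi_i+t)$ is $\delta^{-1}$-Lipschitz on $[-\kappa,\infty)$. Also $r^{-1}\sum_i1/\pi_i=1+O_\prec(r^{-1/2})$. Hence

$$\tau\cdot\frac1r\sum_i\frac{\pi_i-\kappa}{\pi_i(\pi_i+\tau)}=\frac1r\sum_i\Big(\frac{\kappa+\tau}{\pi_i+\tau}-\frac\kappa{\pi_i}\Big)\prec r^{-1/2}.$$

By Jensen's inequality, the reciprocal of the factor multiplying $\tau$ is at most $(\delta r)^{-1}\sum_i\pi_i(\pi_i+\tau)\prec1$. Thus $\tau\prec r^{-1/2}$, and the first three claims follow. For the last, take expectations in the first identity of (A.2). By (a), $\mathrm E_1[s_1u_1u_1^\top]=I+O_\prec(r^{-1/2})$, which gives the claim. □

**Lemma A.3.** *Let $f\prec1$ be a nonrandom function of the unit, $\Phi$ a fixed polynomial and $\zeta\sim N(0,T)$. Then*

$$P[f\Phi(\eta)]=Pf\cdot\mathrm E\Phi(\zeta)+O_\prec(r^{-1/2}), \tag{A.4}$$

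$$\frac1r\sum_i\frac{f(O_i)}{\pi_i}\Phi(\Gamma_i^\top u_i)=Pf\cdot\mathrm E\Phi(\zeta)+O_{\mathrm P}(r^{-1/4+\varepsilon})\quad\text{for every }\varepsilon>0. \tag{A.5}$$

*Proof.* By (A.1), $\Gamma-\Gamma_i\prec r^{-1/2}$. Taylor's formula gives

$$P[f\Phi(\Gamma^\top u)]-P[f\Phi(\Gamma_i^\top u)]=\frac{s_i}ru_i^\top G_iP[fu\nabla\Phi(\Gamma_i^\top u)^\top]\hat w_i+O_\prec(r^{-1}).$$

The matrix between $u_i^\top$ and $\hat w_i$ is independent of $u_i$ and is $O_\prec(1)$. The difference is therefore $O_\prec(r^{-1})$. By (b), $P[f\Phi(\eta)]$ is within $O_\prec(r^{-1/2})$ of its mean. Expanding $\hat w=w-\eta$ shows that the same is true of $\kappa P[\hat w\hat w^\top/\pi]$, whose mean we denote by $\bar T$.

To compute the means, multiply column $j$ of the second identity in (A.2) by $f\Phi(\Gamma^\top u)u^\top$. Exchangeability gives

$$\mathrm E[f\Phi(\Gamma^\top u)s_1(u^\top u_1)\hat w_{1j}]\prec r^{-3}.$$

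We have $u^\top u_1\prec\sqrt r$ and $\Gamma^\top u-\eta=s_1\hat w_1(u_1^\top G_1u)/r\prec r^{-1/2}$. A first-order expansion therefore yields

$$\mathrm E\big[f\Phi(\eta)\,u^\top\mathrm E_1(s_1u_1\hat w_{1j})\big]+\sum_k\mathrm E\Big[f\,\partial_k\Phi(\eta)\frac{u^\top M_{jk}u}r\Big]\prec r^{-1/2},$$

where $M_{jk}=\mathrm E_1[s_1^2\hat w_{1j}\hat w_{1k}u_1u_1^\top]G_1\prec1$.

By Lemma A.2 and (a), $\mathrm E_1(s_1u_1\hat w_1^\top)=P[u\hat w^\top]+O_\prec(r^{-1/2})$. Here $P[u\hat w^\top]=-\Gamma_1$ and the error is independent of $u$. Thus $u^\top\mathrm E_1(s_1u_1\hat w_{1j})=-\eta_j+O_\prec(r^{-1/2})$. Next, by Assumption 3.1, $u^\top M_{jk}u/r$ is within $O_\prec(r^{-1/2})$ of

$$\frac{\operatorname{tr}M_{jk}}r=\mathrm E_1[s_1^2(\kappa+\Delta_1)\hat w_{1j}\hat w_{1k}]=\bar T_{jk}+O_\prec(r^{-1/2}).$$

Consequently,

$$\mathrm E[f\eta\,\Phi(\eta)]=\bar T\,\mathrm E[f\nabla\Phi(\eta)]+O_\prec(r^{-1/2}).$$

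This is the recursion for Gaussian moments. Induction on the degree proves (A.4) with $\bar T$ in place of $T$. Applying that result to the definition of $\bar T$ gives $\bar T=\kappa(K+m\bar T)+O_\prec(r^{-1/2})$. Since $D\ge\delta$, we get $\bar T-T\prec r^{-1/2}$, and (A.4) follows.

For (A.5), let $X_i$ be the $i$-th summand minus its $\mathrm E_i$-mean; that mean is covered by (A.4). Define $X_1'$ as $X_1$ with unit 2 also omitted. By (A.1), $X_1-X_1'\prec r^{-1/2}$. Moreover, $\mathrm E[X_1'X_2]=0$ because $\mathrm E_2X_2=0$. Hence $\mathrm E(r^{-1}\sum_iX_i)^2\prec r^{-1/2}$. □

The next lemma is what permits arbitrary dependence between the design, the residuals and $u$.

**Lemma A.4.** *For $f$ as in Lemma A.3,*

$$P[f\Delta]=\tau_1Pf+P[f\chi]+O_\prec(r^{-1}),\qquad P[f\Delta\eta]\prec r^{-1}.$$

*Proof.* Define a nonrandom linear map into $\mathbb R^{q+1}$ by

$$\mathcal L(M)=P\big[f\,(1,u^\top)^\top(u^\top Mu-\operatorname{tr}M)\big].$$

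By Assumption 3.1 and (a), its norm with respect to $\|\cdot\|_F$ is $O_\prec(1)$. Its coordinates are thus of the form $\operatorname{tr}(M_kM)$ with $\|M_k\|_F\prec1$. Uniformly in $k$,

$$\mathcal L_k(G_iu_iu_i^\top G_i)=u_i^\top G_iM_kG_iu_i=\mathcal L_k(G_i^2)+O_\prec(1).$$

There are $q+1$ coordinates and $\|G_i^2\|_F\prec\sqrt r$, so $\mathcal L(G_iu_iu_i^\top G_i)\prec\sqrt r$. Now (A.1) gives $\mathcal L(G)-\mathcal L(G_i)\prec r^{-1/2}$, and (b) gives $\mathcal L(G_1)-\mathcal L(\mathrm EG_1)\prec1$. By Lemma A.2, $\|\mathrm EG_1-I\|_F\prec1$. Hence $\mathcal L(G_1-I)\prec1$.

Both claims follow from the decomposition

$$\Delta=\tau_1+\chi+r^{-1}\{u^\top(G_1-I)u-\operatorname{tr}(G_1-I)\}.$$

For the second claim, also apply (A.4) with $\Phi$ linear to $f$ and to $\sqrt r\chi f$. □

Put $\rho=\kappa C/D$, $\bar d=r^{-1}\sum_i(1/\pi_i-1)$ and $\mu_c=J\mu=-P[\chi(ve+\rho)/\pi]$. Let $S_{ve}$ be the $(v,e)$ block of $S$.

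**Lemma A.5.** *Uniformly over unit vectors $x$, the variable $Z=\sqrt r\,x^\top(S_{ve}-\rho\bar d-\mu_c)$ satisfies*

$$\mathrm E\exp(\mathrm itZ)-\exp(-t^2x^\top V_cx/2)\prec|t|(1+t^2)r^{-1/2}.$$

*Proof.* We add a multiple of (A.3), chosen to cancel the fluctuation of $\tau_1$. Let

$$\xi_i=x^\top\Big\{s_iv_i\hat e_i+\frac CD\Big(s_i(\kappa+\Delta_i)-\frac\kappa{\pi_i}\Big)-\mu_c\Big\}.$$

By (A.2) and (A.3), $Z=r^{-1/2}\sum_i\xi_i+O_\prec(r^{-2})$. Since $s_i=1/\pi_i-s_i\Delta_i/\pi_i$,

$$\xi_1=x^\top\Big\{\frac{v_1\hat e_1}{\pi_1}-s_1\Delta_1\Big[\frac{v_1\hat e_1}{\pi_1}-\frac CD\Big(1-\frac\kappa{\pi_1}\Big)\Big]-\mu_c\Big\}.$$

The function $f=ve/\pi-(C/D)(1-\kappa/\pi)$ has $Pf=0$ and $P[f\chi]=-\mu_c$. Moreover, $P[v\hat e]=0$ and $s_1\Delta_1=\Delta_1/\pi_1+O_\prec(r^{-1})$. Writing $\eta_e$ for the last coordinate of $\eta$, Lemma A.4 gives

$$\mathrm E_1\xi_1=x^\top\{-P[f\Delta]+P[v\eta_e\Delta/\pi]-\mu_c\}+O_\prec(r^{-1})\prec r^{-1}.$$

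By (A.1), $Z=Z_1+r^{-1/2}\nu_1$, where $Z_1$ does not involve $O_1$ and $\nu_1=x^\top(s_1\hat v_1\hat e_1-\rho/\pi_1)$. By Lemmas A.2 and A.3, up to errors $O_\prec(r^{-1/2})$,

$$\begin{aligned}\mathrm E_1[\xi_1\nu_1]&=P\big[(x^\top v)\,\hat e\,x^\top(\hat v\hat e-\rho)/\pi\big]\\&=P\big[(x^\top v)^2(e^2+\kappa B/D)/\pi\big]+2(x^\top\rho)(x^\top C)-(x^\top\rho)(x^\top C)\\&=x^\top V_cx.\end{aligned}$$

We finish by the Stein–Tikhomirov method. Let $\varphi(t)=\mathrm E\exp(\mathrm itZ)$. Exchangeability and an expansion about $Z_1$ give, up to errors $O_\prec((1+t^2)r^{-1/2})$,

$$\varphi'(t)=\mathrm i\sqrt r\,\mathrm E[\xi_1\exp(\mathrm itZ_1)]-t\,\mathrm E[\xi_1\nu_1\exp(\mathrm itZ_1)]=-t\,(x^\top V_cx)\,\varphi(t).$$

Integrating this differential equation proves the lemma. □

*Proof of Theorem 3.6.* Below, $\varepsilon>0$ is arbitrarily small. Let $U$ and $\mathbf W$ have rows $u_i^\top$ and $w_i^\top$. Let the columns of $U_\perp$ be an orthonormal basis of $\ker U^\top$. For weights $1/(\pi_i-c)$, the map from a response vector to its weighted residuals on $U$ is

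$$H(c)=U_\perp\{U_\perp^\top\operatorname{diag}(\pi_i-c)U_\perp\}^{-1}U_\perp^\top.$$

With $\tilde S=\mathbf W^\top H(\hat c)\mathbf W/r$, we have $\tilde\theta-\theta_P=\tilde S_{vv}^{-1}\tilde S_{ve}$.

By Lemma A.1, removing the ridge changes $S$ and all the $s_i\hat w_i$ by $O_{\mathrm P}(r^{-2})$. To that accuracy, $\mathbf W^\top H(\kappa)\mathbf W/r$ equals $S$ and the rows of $H(\kappa)\mathbf W$ are $s_i\hat w_i^\top$. By (A.2) and (A.5), up to errors $O_{\mathrm P}(r^{-1/4+\varepsilon})$,

$$S=P[ww^\top],\qquad \mathbf W^\top H(\kappa)^2\mathbf W/r=K+mT=K/D. \tag{A.6}$$

For $|c-\kappa|\le\delta/2$ we have $\|H(c)\|\le2/\delta$ and $H(c)-H(\kappa)=(c-\kappa)H(c)H(\kappa)$. Since $\hat c=\kappa/(1+\bar d)$ and $\bar d=O_{\mathrm P}(r^{-1/2})$, it follows that

$$\tilde S=S-\bar d\,T+O_{\mathrm P}(r^{-3/4+\varepsilon}).$$

Lemma A.5 implies $S_{ve}-\rho\bar d=O_{\mathrm P}(r^{-1/2+\varepsilon})$. Hence

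$$\tilde\theta-\theta_P-\mu=J^{-1}(S_{ve}-\rho\bar d-\mu_c)+O_{\mathrm P}(r^{-3/4+2\varepsilon}).$$

For a unit vector $x$ and $g=e\,x^\top v$, we have $x^\top V_cx\ge P[g^2/\pi]\ge(Pg^2)^2/P[\pi g^2]$. Thus $V_c^{-1}\prec1$. Lemma A.5 and the Cramér–Wold device give the normal limit.

For the covariance estimator, the bounds on $H(\hat c)-H(\kappa)$, $\tilde\theta-\theta_P$ and $s_i-1/\pi_i$ give

$$\sum_i\big\|(\check v_i^\top,\check e_i)^\top-\hat w_i/\pi_i\big\|^2=O_{\mathrm P}(r^\varepsilon).$$

Also $\max_i(\pi_i+\|\hat w_i\|)=O_{\mathrm P}(r^\varepsilon)$. We may therefore replace the weighted residuals by $\hat w_i/\pi_i$ in the quadratic and quartic averages, and apply (A.5). With polynomially small errors, $\hat J=\tilde S_{vv}$ approximates $J$, $\hat D$ approximates $D$, and $(\hat A,\hat B,\hat C)$ approximates $(A,B,C)/D$. By the Gaussian fourth moment formula and $2D+\kappa m=1+D$, the quartic average approximates

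$$P[e^2vv^\top/\pi]+\kappa(1+D)D^{-2}(BA+2CC^\top).$$

Subtracting $\kappa D^{-2}\{BA+(2+D)CC^\top\}$ leaves $V_c$. □

*Proof of Theorem 3.4.* The left side of the equation for $t$ increases from $0$ to $1$, and its root satisfies $\delta\le t/\kappa\le\delta^{-2}$. Thus $f$ is bounded above and below, and $Pf=1$. Put $P'=fP$ and $\pi'=\pi/f$. Then $Q=\pi'P'$ and $\pi'-\kappa=\kappa/(t\omega)$. So $\omega\propto1/(\pi'-\kappa)$, and $\pi'$ satisfies Assumption 3.3 with a smaller $\delta$.

We check that a change of measure bounded above and below preserves Assumptions 3.1 and 3.2. The matrix $\Sigma'=P'[uu^\top]$ has eigenvalues bounded above and below. Moreover,

$$\operatorname{tr}\{M(\Sigma'-I)\}=P[f(u^\top Mu-\operatorname{tr}M)]\prec\|M\|_F.$$

Hence $u^\top Mu-\operatorname{tr}(M\Sigma')\prec\|M\|_F$ under $P'$, which is Assumption 3.1. The least squares characterization of $J$ gives $J'\succeq(\inf f)J$. The new residuals differ from the old ones by linear forms in $(v,u)$ with coefficient vectors $O_\prec(1)$. Assumption 3.2 follows.

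Now apply the lemmas to $(P',\pi')$. Up to the ridge error, $\hat\theta_\omega-\theta_{P'}=S_{vv}^{-1}S_{ve}$. This is $O_{\mathrm P}(r^{-1/2+\varepsilon})$ by (A.6) and Lemma A.5. □

*Proof of Corollary 3.8.* Return to the original scale, with $\Sigma=I$. Draw two subsamples, for a total of $k=2r$ units. On the event that their indices are distinct, their joint density with respect to $Q^k$ is

$$n(n-1)\cdots(n-k+1)\,\mathrm E\Big[\Big(\sum_{j\le n}\pi_j\Big)^{-k}\Bigm|O_1,\dots,O_k\Big]\ge1-\frac{k^2}n-\frac kn\sum_{j\le k}\pi_j,$$

by Jensen's inequality. The total variation distance from $Q^k$ is thus at most $k^2(1+P\pi^2)/n\to0$. The two standardized estimators therefore converge to independent normal vectors. For any bounded continuous test function, its conditional expectation given $\mathcal F_n$ then has the required limiting mean and vanishing variance.

Under the empirical law $P_n$, the mean squared Frobenius errors of $P_n[uu^\top]$, $P_n[uw^\top]$ and $P_n[ww^\top]$ are $O_\prec(q^2/n)$, $O_\prec(q/n)$ and $O_\prec(1/n)$. The partitioned regression formula gives $\theta_F-\theta_P=O_{\mathrm P}(r^\varepsilon n^{-1/2})$, which is negligible. □

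*Proof of Theorem 3.10.* We apply Barankin's method [2] to mixtures over weak spikes in random directions, of the kind studied in [14], and then continue the resulting inequality analytically. Suppose $\sigma^2=\mathrm EY^2<\infty$. In Steps 1–4, write $v$ for the scalar $x^\top J^{-1}v$ and $w=(v,e)^\top$. Fix a large $R$, and put

$$\psi=\pi^{-1}1\{\pi\ge1/R,\ \|w\|\le R\},\quad m=P\psi,\quad V_1=P[\psi v^2e^2],\quad K=P[\psi ww^\top]=\begin{pmatrix}A&C\\C&B\end{pmatrix}.$$

*Step 1: The alternatives.* Let $g\sim N(0,1)$. Choose a bounded odd function $\phi_1$ with $\mathrm E[g\phi_1(g)]=1$. Choose a bounded even function $\phi_2$ with $\mathrm E\phi_2(g)=0$ and $\mathrm E[g^2\phi_2(g)]=2$. Let $g_1,\dots,g_k$ be the coordinates of $u''$ along a uniformly random orthonormal $k$-frame. For $p=(\alpha,b_1,\dots,b_k,\beta_1,\dots,\beta_k)$ with $b_j\in\mathbb R^2$, define

$$h=\frac{\alpha}{\sqrt r}\big(\psi ve-Q[\psi ve]\big)+\psi\sum_{j=1}^k\Big\{\frac{b_j^\top w}{r^{1/4}}\phi_1(g_j)+\frac{\beta_j}2\phi_2(g_j)\Big\}.$$

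Then $Qh=0$, and $f=1+h$ is admissible in (3.2) for $p$ near zero.

Under the measure $(1+h)P$, the integrals of $ve$, $wg_j$ and $g_jg_l$ are, respectively,

$$r^{-1/2}\alpha V_1,\qquad r^{-1/4}Kb_j,\qquad(1+m\beta_j)1\{j=l\}+O(r^{-1/2}).$$

The second moments of the original residuals and $u'$ change by $O(r^{-1/2})$, and the integral of $u'g_j$ is $O(r^{-1/4})$. The remaining coordinates of $u''$ stay uncorrelated with all these variables. The partitioned regression formula gives, uniformly in the frame,

$$\sqrt r\,x^\top(\theta_{(1+h)P}-\theta_P)\to t(p):=\alpha V_1-\sum_j\frac{(Kb_j)_1(Kb_j)_2}{1+m\beta_j}.$$

*Step 2: The likelihood ratios.* Let $\Lambda_p$ be the average of $\prod_i\{1+h(O_i)\}$ over the frame. Then $\mathrm E_Q[\Lambda_p\Lambda_{p'}]=\mathrm E(1+Q[hh'])^r$, where $h'$ uses $p'$ and an independent frame. Let $o_{jl}$ be the inner products between the two frames, and let $V_1'=\operatorname{var}_Q(\psi ve)\le V_1$. Parity, the identity $\pi\psi^2=\psi$ and the Hermite expansion give

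$$rQ[hh']=\alpha\alpha'V_1'+\sum_{j,l}\Big\{\sqrt r\,b_j^\top Kb_l'\big(o_{jl}+O(|o_{jl}|^3)\big)+\frac{rm\beta_j\beta_l'}2\big(o_{jl}^2+O(o_{jl}^4)\big)\Big\}.$$

Let $q''=\dim u''$. The variables $\sqrt{q''}\,o_{jl}$ converge jointly to independent standard normals, and $\mathrm E\exp(q''o_{jl}^2/4)\le\sqrt2$. We also have $0\le(1+Q[hh'])^r\le\exp(rQ[hh'])$. For small $p$ and $p'$, Hölder's inequality bounds the right side in $L^2$. Passing to the limit, we obtain

$$\mathrm E_Q[\Lambda_p\Lambda_{p'}]\to\mathcal K(p,p'):=\exp(\alpha\alpha'V_1')\prod_{j,l}\Big(1-\frac{m\beta_j\beta_l'}\kappa\Big)^{-1/2}\exp\Big\{\frac{(b_j^\top Kb_l')^2}{2(\kappa-m\beta_j\beta_l')}\Big\}.$$

*Step 3: A positive kernel.* Put $Y_r=\sqrt r(\hat\vartheta-x^\top\theta_P)$. Condition (3.2) and Step 1 imply

$$\lim_{N\to\infty}\limsup_{r\to\infty}\big|\mathrm E_Q\{(\Lambda_p-1)[Y_r]_N\}-t(p)\big|=0.$$

Apply the Cauchy–Schwarz inequality to $[Y_r]_N$ and linear combinations of the $\Lambda_p-1$. It follows that

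$$\mathcal H(p,p')=\sigma^2\{\mathcal K(p,p')-1\}-t(p)t(p')$$

is a positive semidefinite kernel for real arguments near zero. Taking finite differences shows that its matrix of Taylor coefficients is positive semidefinite. The Taylor series converges absolutely when all $|\beta_j|$ and $|\beta_l'|$ are below $\min\{1/m,\sqrt{\kappa/m}\}$, with the other coordinates unrestricted. Hence $\mathcal H(p,\bar p)\ge0$ for all complex $p$ in that region.

*Step 4: The choice of $p$.* Let $0<s\le\kappa$ with $ms<1$, and let $k=2k_0$. Let the $\beta_j$ run twice through $-s$ times the $k_0$-th roots of unity, with $\beta_1=\beta_2=-s$. Take $\alpha>0$ and $b_j=0$ for $j>2$. Choose complex $b_1,b_2$ with

$$b_1b_1^\top+b_2b_2^\top=-\alpha\,\frac{\kappa-ms^2}{1-ms}\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Put $V_s=V_1+(AB+C^2)(\kappa-ms^2)/(1-ms)^2$. Substitution gives

$$t(p)=\alpha V_s,\qquad\mathcal K(p,\bar p)\le\{1-(ms^2/\kappa)^{k_0}\}^{-2k_0}\exp(\alpha^2V_s).$$

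Let $k_0\to\infty$ and then $\alpha\to0$ in $\mathcal H(p,\bar p)\ge0$. This yields $\sigma^2\ge V_s$.

If $\kappa m\ge1$, let $s\uparrow1/m$. Since $\kappa-ms^2\ge s(1-ms)$, we get $V_s\to\infty$, a contradiction. So $\kappa m<1$, and $s=\kappa$ gives

$$\sigma^2\ge V_1+\frac{\kappa(AB+C^2)}{1-\kappa m}.$$

Letting $R\to\infty$ proves the lower bound, including the infinite cases.

*Step 5: Attainment.* Take any sequence of admissible $f$ with $\eta$ small. By the change of measure argument in the proof of Theorem 3.4, Assumptions 3.1–3.3 hold for the normalized $fP$. The residuals change by linear forms with coefficients $O(\eta)$ in boundedly many variables. Hence $V$ stays bounded and the nondegeneracy condition persists.

Under this population, $q(\ell^*-1)$ is the sum of two terms. One is a centered chi-square variable independent of the residuals and of $\pi$. The other has bounded moments. Thus $\mu=O(1/r)$. By Theorem 3.6, $Y_f$ is tight and all its limit points are centered normal, which is (3.2). For $f=1$ the limiting variance is $x^\top Vx$. □

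*Proof of Theorem 4.1.* Write $v$ for $Lv$ and $\bar\Psi=P[\Psi\mid\mathcal G]$. For any $a,b\ge0$ and $\rho$, we have $P\Psi\ge P\|ve\|^2>0$. The function $\lambda\mapsto P\max(\kappa',\lambda\bar\Psi^{1/2})$ is convex and increases from $\kappa'<1$ to infinity. So (4.1) has a unique normalizing constant, which is continuous in $(a,b,\rho)$.

Since $1/\pi\le1/\kappa'$ and $D\ge\delta$, the right sides of (4.2) are bounded continuous functions of $(a,b,\rho)$. Brouwer's theorem gives a solution $\pi^*$. Moreover,

$$1\ge\lambda P\sqrt\Psi\ge\lambda P\|ve+\rho\|\ge\lambda P\|ve\|/2,$$

where the last step uses $P[ve]=0$. Hölder's inequality gives $1/P\|ve\|\prec1$. Hence $\lambda\prec1$ and $\pi^*\prec1$.

For optimality, expand $1/D$. With independent units from $P$,

$$F(\pi)=\sum_{k\ge1}\mathrm E\frac{f_k}{\pi_1\cdots\pi_k},\qquad f_1=\|v_1e_1\|^2,\qquad f_k=\frac{\kappa^{k-1}}2\|v_1e_2+v_2e_1\|^2\quad(k\ge2).$$

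This also holds when $F$ is infinite. For positive $x_j$ we have $\prod_jx_j^{-1}\ge1-\sum_j(x_j-1)$, with equality only if every $x_j=1$. Apply this with $x_j=\pi_j/\pi_j^*$, and integrate out all units other than the $j$-th. The term $k=1$ contributes $\|ve\|^2$. The positions $j=1,2$ for $k\ge2$ contribute $b\|v\|^2+ae^2+2e\rho^\top v$. The positions $j\ge3$ contribute $ab+\|\rho\|^2$. Their sum is $\Psi$, so

$$F(\pi)\ge F(\pi^*)-P\big[\bar\Psi\,(\pi-\pi^*)/\pi^{*2}\big].$$

The term $k=3$ makes this strict unless $\pi=\pi^*$ almost surely.

We have $\bar\Psi/\pi^{*2}\le\lambda^{-2}$. Where this inequality is strict, $\pi^*=\kappa'\le\pi$. The last expectation is therefore at most $\lambda^{-2}P(\pi-\pi^*)=0$. So every solution of (4.1) and (4.2) is the unique minimizer. If $\bar\Psi/\pi^{*2}=\lambda^{-2}$ almost surely, the floor on $\pi$ is not used. □

*Proof of Theorem 4.3.* By scaling, take $\sigma_v=\sigma_e=1$. The product $m_+^3m_-$ tends to infinity as $\alpha\to0$ and is asymptotic to $\alpha$ as $\alpha\to\infty$. Hence (4.3) has a positive root.

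Apply Lemma A.3 and Theorem 3.6 to the pilot, with $\pi=1$. The pilot estimate of $\theta$ is consistent, and $\Gamma^\top\Gamma\to\kappa_1(1-\kappa_1)^{-1}I_2$ in probability. The two residual variances are consistent by their chi-square laws. Given the pilot, $(v,e,\tilde v,\tilde e)$ is therefore Gaussian with a covariance that converges in probability. In the limit, $(v,\tilde v)$ and $(e,\tilde e)$ are independent standard normal pairs, each with correlation $\sqrt{1-\kappa_1}$.

Under this limiting law, $\pi=\sqrt{(\tilde v^2+\alpha)(\tilde e^2+\alpha)}/m_+^2$. By (4.3) and the Cauchy–Schwarz inequality,

$$\pi\ge\alpha/m_+^2\ge\kappa m_+m_->\kappa.$$

Also $C=0$ by symmetry, and $D=1-\kappa m_+^2m_-^2$.

Let $a=(1-\kappa_1)\alpha-\kappa_1=(1-\kappa_1)\kappa m_+^3m_-$. Then $P[v^2+a\mid\tilde v]=(1-\kappa_1)(\tilde v^2+\alpha)$, so $\kappa P[(v^2+a)/\pi]=a$. Equivalently $a=\kappa A/D$, and likewise $a=\kappa B/D$. Thus (4.1) and (4.2) hold with $b=a$, $\rho=0$ and an inactive floor. Theorem 4.1 gives optimality.

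Since $P[v^2(\tilde v^2+\alpha)^{-1/2}]=(1-\kappa_1)m_+-am_-=(1-\kappa_1)m_+D$, formula (3.1) becomes

$$V=(1-\kappa_1)^2m_+^4\{D^2+D(1-D)\}=(1-\kappa_1)^2m_+^4D.$$

Finally, apply Theorem 3.6 conditionally on the pilot. The design involves only two linear forms in $u$, so $\mu=O(1/r)$ as in Step 5 above. The variance is continuous in the Gaussian covariance, and the stated limit follows. □
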